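# Learning Multivariate Polynomials modulo Composites and over Finite Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the moduli $m$ for which the Boolean functions "$P(x)\equiv 0 \pmod m$" on $\{0,1\}^n$, where $P$ has $t$ terms, can be learned from membership and equivalence queries in time polynomial in $n$ and $t$. Assuming a pseudorandom generator with constant locality and polynomial stretch, this is possible for a fixed $m$ if and only if $m$ is a prime power. For every other $m$, even weak distribution-free learning with membership queries is impossible, already for $t=n^{o(1)}$.

In contrast, and with no assumption, the Boolean functions given by polynomials of constant degree are learnable in polynomial time from membership queries alone. This holds for every fixed $m$ and every set of accepted values, with a circuit as the hypothesis. It settles a problem left open by Chattopadhyay, Gavaldà, Hansen and Thérien.

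We also treat queries that return the value of a polynomial over a fixed finite ring $R$ with radical $J$. Under the same assumption, distribution-free learning in polynomial time is possible if and only if $R/J$ is commutative. Under the uniform distribution, time $\mathrm{poly}(n)(t/\epsilon)^{O(|R|\log|R|)}$ suffices for every $R$, and the assumption implies that the exponent cannot be made independent of $R$.

## 1 Introduction

This paper concerns query learning of polynomials

$$P=T_1+\cdots+T_t$$

over a finite ring $R$ with identity, where each term $T_j$ is a product of variables and constants. A polynomial defines two kinds of targets. One is the *value function* $P:R^n\to R$. The other is the *Boolean function* on $\{0,1\}^n$ that accepts $x$ when $P(x)$ lies in a set $A\subseteq R$. For the second kind, a membership query reveals only whether $x$ is accepted. We write $\mathrm{MOD}_m$ for the class of Boolean functions obtained with $R=\mathbb Z_m$ and $A=\{0\}$. These are the depth two circuits with a mod $m$ gate above AND gates.

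Over fields the situation is well understood. Schapire and Sellie [SS93] learned multilinear polynomials from membership and equivalence queries. Bshouty [B95] learned all polynomials over a fixed field $\mathcal F$ under the uniform distribution, with exponent $O(|\mathcal F|\log|\mathcal F|)$. He also gave an exact algorithm for terms with few variables. Multiplicity automata [BBB+00] later removed both the restriction on the distribution and the exponential dependence on $|\mathcal F|$. They also learn $\mathrm{MOD}_p$ for a fixed prime $p$ [BBTV97], and the method extends to value functions over commutative rings [BTW98].

These methods do not reach Boolean functions modulo 6. For constant degree and $A=\{0\}$ one can use the algorithm of [HSW92]. For constant degree and general $A$, polynomially many membership queries determine the target (see [GTT06]). However, Chattopadhyay et al. [CGHT14] point out that this class was not known to be efficiently learnable in any reasonable model. They learn it when each variable occurs in a constant number of terms. For $\mathrm{MOD}_6$ with unbounded degree we know of no earlier polynomial time algorithm, and of no hardness result that allows membership queries.

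We prove the following results. The algorithms are unconditional and output circuits. The lower bounds hold for arbitrary circuit hypotheses, and assume a pseudorandom generator with constant locality and polynomial stretch.

1. For a fixed $m$, the class $\mathrm{MOD}_m$ is learnable in polynomial time from membership and equivalence queries if and only if $m$ is a prime power. If $m$ has $r\ge2$ distinct prime divisors, then weak distribution-free learning with membership queries is hard already for $2^{(\log n)^{1/r}(\log\log n)^2}$ terms (Theorem 4).
2. For a fixed ring and constant degree, the Boolean functions are learnable in deterministic polynomial time from nonadaptive membership queries, for every $A$ (Theorem 1).
3. Value functions over a fixed ring $R$ are learnable in polynomial time from membership and equivalence queries if and only if $R$ is commutative modulo its radical (Theorems 2 and 5).
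4. Under the uniform distribution, value functions over every finite ring are learnable with the exponent of [B95] (Theorem 3). For $2\times2$ matrices over $GF(q)$, with $q$ a power of 4, an exponent $\Omega(q\log q)$ is necessary (Theorem 6).

We do not settle whether $\mathrm{MOD}_6$ is learnable in polynomial time under the uniform distribution.

Our lower bounds start from the work of Daniely and Vardi [DV21] (see also [ABCM25]). They use local generators to show that sparse polynomials over $GF(2)$ are hard to learn from random examples, and we borrow their way of reading a table with one monomial. Their targets are easy to learn with membership queries, because the learner can query malformed inputs. As in [AK95] and in the encoded-input functions of [BIP+18], the target must therefore check its input. We show that the whole check can be reduced to $O(\log n)$ comparisons between two monomials. Over a fixed field, combining these comparisons is too expensive. With two primes, the polynomial of Barrington, Beigel and Rudich [BBR94] combines them using $n^{o(1)}$ terms.

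Section 2 contains the definitions and two lemmas. The algorithms are in section 3 and the lower bounds are in section 4.

## 2 Preliminaries

Logarithms are to base 2, and $[N]=\{0,\dots,N-1\}$. The *size* of a polynomial is $n$ plus the total number of factors in its terms. As in [B95], a polynomial is *$k$-multivariate* if each term has at most $k$ distinct variables.

We write $\kappa=|R|$, and $J$ for the Jacobson radical of $R$. We use three standard facts [L01]: $J$ is nilpotent, $R/J$ is a product of matrix rings over finite fields, and orthogonal idempotents of $R/J$ lift to orthogonal idempotents of $R$.

Hypotheses are circuits, and all learners may ask membership queries. A class is *weakly learnable* if there are a constant $c$ and an algorithm with the following property. For every target $f$ of size at most $S$ and every distribution of examples, the algorithm runs in time $S^c$ and outputs $h$ with

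$$\Pr[h(x)=f(x)]\ge 1/2+S^{-c}.$$

The probability is over the run and a fresh example $x$. Polynomial time exact learning from membership and equivalence queries implies PAC-learning with membership queries [A88], and hence weak learning.

For $f:\Sigma^n\to GF(p)$, let $\mathrm{rk}(f)$ be the largest rank, over all $i$, of the matrix $(f(yz))$ with rows $y\in\Sigma^i$ and columns $z\in\Sigma^{n-i}$. By [BBB+00], $f$ is exactly learnable from membership and equivalence queries in time polynomial in $n$, $|\Sigma|$ and $\mathrm{rk}(f)$.

A function has *width* $W$ if it can be computed by reading $x_1,\dots,x_n$ in this order, with at most $W$ states after each step. The transitions may depend on the step. A function into $GF(p)$ of width $W$ has rank at most $W$, and rank is subadditive.

Let $H$ be a finite abelian $p$-group. Its group algebra over $GF(p)$ has a basis $\xi_a$, $a\in H$, with $\xi_a\xi_b=\xi_{a+b}$. The elements $\xi_a-1$ span an ideal $I$ of dimension $|H|-1$. Since $(\xi_a-1)^{|H|}=0$ and the algebra is commutative, $I$ is nilpotent. Its dimension then gives $I^{|H|}=0$. For $g_1,\dots,g_L:\Sigma^n\to H$ we therefore have

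$$\xi_{g_1+\cdots+g_L}=\prod_{j}\bigl(1+(\xi_{g_j}-1)\bigr)=\sum_{|Y|<|H|}\ \prod_{j\in Y}(\xi_{g_j}-1).$$

Extend a map $\phi:H\to GF(p)$ linearly to the algebra and apply it to both sides. There are at most $(L+1)^{|H|}$ summands, and each depends on fewer than $|H|$ of the $g_j$. This gives the following form of a well-known fact about prime power moduli.

**Lemma 1.** *If $H$ is a finite abelian $p$-group and $g_1,\dots,g_L:\Sigma^n\to H$ have width $W$, then for every $\phi:H\to GF(p)$,*

$$\mathrm{rk}\bigl(\phi(g_1+\cdots+g_L)\bigr)\le((L+1)W)^{|H|}.$$

All our lower bounds use the following assumption. Assumptions of this kind are used in [IKOS08, JLS21], and the usual candidates are based on Goldreich's function [G00].

**Assumption G.** *For some constant $\eta>0$ there are maps $\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\eta}\rceil}$, one for each $N$, in which each output bit depends on $O(1)$ input bits. Every family of circuits of size $\mathrm{poly}(N)$ has advantage $N^{-\omega(1)}$ in distinguishing the output on a uniform seed from a uniform string.*

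From now on $N$ is a power of 2. Composing a constant number of these maps and truncating the output gives a generator

$$G(s)=(G_0(s),\dots,G_{N-1}(s)),\qquad s,\ G_a(s)\in\{0,1\}^N,$$

with some constant locality $\lambda$. For a constant $\ell$ and $u\in[N]^\ell$ define

$$F_s(u)=\text{bit }0\text{ of }G_{u_1}(G_{u_2}(\cdots G_{u_\ell}(s)\cdots)).$$

This is the construction of [GGM86] with an $N$-ary tree. The whole table of $F_s$ is produced by $\mathrm{poly}(N)$ calls to $G$. Replacing their outputs by uniform strings one at a time, starting from the call on $s$, shows that the table is pseudorandom.

We say that a family of targets $f_s$ with a distribution $\mu$ *carries $F$* if there are a map $D$ from inputs to $[N]^\ell\cup\{\bot\}$ and values $y_\bot$ and $y_0\ne y_1$ such that the following hold.

- The map $D$, the values and $\mu$ do not depend on $s$, and $D$ has circuits of size $\mathrm{poly}(N)$.
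- If $D(x)=\bot$ then $f_s(x)=y_\bot$. Otherwise $f_s(x)=y_{F_s(D(x))}$.
- For $x$ drawn from $\mu$ conditioned on $D(x)\ne\bot$, the value $D(x)$ is uniform.

Consider this experiment. Run a learner on $f_s$ for $T\le\mathrm{poly}(N)$ steps, draw $x$ from $\mu$ conditioned on $D(x)\neq\bot$, and check whether $h(x)=f_s(x)$. The experiment needs only the table of $F_s$. Its random choices are independent of the table, so by averaging they can be hardwired into a distinguishing circuit. Replacing the table by a uniform one therefore changes the success probability by $N^{-\omega(1)}$.

With a uniform table, the run consults at most $T$ entries. The entry $D(x)$ is among them with probability at most $T/N^\ell$. Otherwise it is a uniform bit independent of $h(x)$. This proves the first part of the next lemma. For the second part, a weak learner with constant $c$ has $T\le N^{3c}$ and advantage at least $N^{-3c}$, which contradicts the first part when $\ell\ge6c+1$.

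**Lemma 2.** *Suppose Assumption G holds.*

1) *If $(f_s,\mu)$ carries $F$ and $s$ is uniform, then every learner running in time $T\le \mathrm{poly}(N)$ satisfies*
$$\Pr[h(x)=f_s(x)\mid D(x)\neq\bot]\le \tfrac12+T/N^\ell+N^{-\omega(1)}.$$
2) *Suppose that for every $\ell$ and all large $N$, a class contains targets of size at most $N^3$ that carry $F$, with $\mu$ supported on $\{x: D(x)\ne\bot\}$. Then the class is not weakly learnable.*

## 3 The Algorithms

### 3.1 $k$-multivariate polynomials

Let $f(x)=1$ exactly when $P(x)\in A$, where $x\in\{0,1\}^n$ and $P$ is $k$-multivariate. On this domain $P$ is a multilinear polynomial of degree at most $k$ with coefficients in the additive group of $R$. The *weight* of $x$ is its number of ones.

We need the following known fact [PT88, BST90], and we include its proof.

> For every finite abelian group $H$ and every $k$ there is a constant $C$ such that every value taken on the Boolean cube by a polynomial of degree at most $k$ over $H$ is taken at a point of weight at most $C$.

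Let $Q$ be such a polynomial and let $x$ be a point. For $z\le x$, the function $Q(x-z)$ is a polynomial of degree at most $k$ in $z$. Put $b=|H|\cdot k!$. If the weight of $x$ exceeds a large enough constant $C$, then $k$ applications of Ramsey's theorem give a set $Y$ of $b$ ones of $x$ with this property: for each $1\le j\le k$, all monomials of degree $j$ inside $Y$ have the same coefficient $c_j$. Hence

$$Q(x-1_Y)=Q(x)+\sum_{j=1}^k\binom bj c_j=Q(x),$$

because $\binom bj=\frac bj\binom{b-1}{j-1}$ is a multiple of $|H|$. Repeating this step proves the fact.

Let $C\ge 1$ be the constant for $H=R\times R$. The algorithm queries all points of weight at most $4C$ and stores the answers. The hypothesis is this table together with the following procedure for evaluating $f$ at a point $x$ of weight $w$.

1. If $w\le4C$, look up the answer.
2. Otherwise split the ones of $x$ into $4C$ blocks, each of size at most $\lceil w/(4C)\rceil\le w/(2C)$. For $y\in\{0,1\}^{4C}$, let $x^y$ be the point whose ones are the blocks selected by $y$.
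3. Compute $f(x^y)$ recursively for all $y$ of weight at most $C$.
4. Find a polynomial $P'$ of degree at most $k$ in $4C$ variables and a set $A'\subseteq R$ such that, for all these $y$, we have $P'(y)\in A'$ exactly when $f(x^y)=1$. Accept if $P'(1,\dots,1)\in A'$.

Step 4 searches a set of constant size. The search succeeds because $\tilde P(y)=P(x^y)$ has degree at most $k$, so $(\tilde P,A)$ is a solution.

To see that every solution gives the right answer, apply the fact to the pair $(\tilde P,P')$. There is a point $y$ of weight at most $C$ with $\tilde P(y)=P(x)$ and $P'(y)=P'(1,\dots,1)$. Therefore

$$P'(1,\dots,1)\in A'\iff P'(y)\in A'\iff \tilde P(y)\in A\iff P(x)\in A.$$

Each call makes at most $2^{4C}$ recursive calls, on points of weight at most $w/2$. The depth is at most $\log n$, so there are $O(n^{4C})$ calls in all. The procedure can thus be turned into a circuit in polynomial time. (Evaluating a function from a stored Hamming ball by a local rule also appears in [GNS+16], for functions of low sensitivity.)

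**Theorem 1.** *Fix a finite ring $R$ and a constant $k$. The Boolean functions on $\{0,1\}^n$ given by $k$-multivariate polynomials over $R$, with arbitrary accepting sets, are exactly learnable as circuits from nonadaptive membership queries in deterministic polynomial time.*

### 3.2 Terms of unbounded degree

Let $m$ be a power of a prime $p$. On $\{0,1\}^n$ each term has width 2. Apply Lemma 1 with $H=\mathbb Z_m$ and with $\phi$ the indicator of $A$. The Boolean function has rank at most $(2t+2)^m$, so it is exactly learnable in polynomial time for fixed $m$. This case is essentially known [BBTV97].

We turn to value functions over a ring for which $R/J=\mathcal F_1\times\cdots\times\mathcal F_d$ is a product of fields. Lift the identities of the factors to orthogonal idempotents $e_i$. Choose $g_i\in e_iRe_i$ that maps to a generator of $\mathcal F_i^*$. Since $g_ig_j=0$ for $i\neq j$, the subring $R_0$ generated by the $g_i$ is commutative. It maps onto $R/J$, so we can fix a decomposition

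$$y=\sigma(y)+\rho(y),\qquad \sigma(y)\in R_0,\quad \rho(y)\in J$$

of every $y\in R$.

Let $J^\nu=0$. Substitute this decomposition into a term $y_1\cdots y_L$ and expand. Products with $\nu$ or more factors from $J$ vanish. At most $(L+1)^\nu$ products remain, each of the form

$$s_0\,\rho(y_{j_1})\,s_1\cdots\rho(y_{j_b})\,s_b,\qquad b<\nu,$$

where each $s_i$ is a product of values of $\sigma$. The factors of $s_i$ commute, so they can be multiplied in the order $x_1,\dots,x_n$. The whole product can therefore be computed while storing $2b+1$ ring elements, and it has width at most $\kappa^{2\nu}$. Thus $P$ is a sum of polynomially many functions of constant width.

Write the additive group of $R$ as a direct sum of $p$-groups $H_p$. For $a\in H_p$, let $f_{p,a}(x)\in GF(p)$ indicate whether the $H_p$ component of $P(x)$ equals $a$. By Lemma 1, each $f_{p,a}$ has polynomial rank.

We run one learner for each $f_{p,a}$ and answer its membership queries using $P$. When all the learners have proposed hypotheses, we combine them into a hypothesis for $P$, with value 0 where they are inconsistent. A counterexample for the combined hypothesis is a counterexample for at least one learner, and we resume that learner.

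**Theorem 2.** *Fix a finite ring $R$ with $R/J$ commutative. Value functions of polynomials over $R$ are exactly learnable from membership and equivalence queries in time polynomial in their size.*

### 3.3 PAC-learning under the uniform distribution

Now let $R$ be any finite ring and let $\epsilon\le1/2$. We combine the truncation of [B95] with random zero projections as in [B22], and with a search for minimal terms in the spirit of [RB91].

For a set $V$ of variables, let $P_V$ be the sum of the terms whose variable set is exactly $V$. Call $V$ a *part* if $P_V$ is not the zero function. There are at most $t$ parts. Since $P_V$ vanishes when any variable of $V$ is zero, omitting parts of size greater than

$$w=\lceil\kappa\ln(t/\epsilon)\rceil$$

causes error at most $t(1-1/\kappa)^w\le\epsilon$.

Choose $M=\lceil2^w\ln(12t)\rceil$ independent uniformly random sets $U$ of variables, and put $d=\lceil\log(12tM)\rceil$. Except with probability $1/12$, every part of size at most $w$ lies in some $U$. Except with probability $tM2^{-d}\le1/12$, no $U$ contains a part of size greater than $d$. Assume both events hold. Setting the variables outside $U$ to zero leaves exactly the parts inside $U$. It therefore suffices to recover the parts of a function $g$ all of whose parts have size at most $d$.

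Suppose $g$ has a part. Let $V$ be a part that is maximal under inclusion, and choose $a$ with $g_V(a)\ne0$. For $B\subseteq V$, let $a_B$ agree with $a$ on $B$ and be zero on $V\setminus B$. For every assignment $z$ to the variables outside $V$,

$$\sum_{B\subseteq V}(-1)^{|V\setminus B|}g(a_B,z)=g_V(a)\ne0,$$

because every other part misses a variable of $V$ and cancels. Hence $\Pr[g\ne0]\ge\kappa^{-d}$, and random queries test whether $g$ has a part.

If it does, go through the variables once, and set a variable to zero whenever some part survives this. The remaining variables form a minimal part $V$, and the restricted function is $g_V$. We read its table with at most $\kappa^d$ queries, subtract it from $g$, and repeat. The hypothesis is the sum of the tables of the distinct parts found.

There are at most $M(t+1)(n+1)$ tests. With $O(\kappa^d\log(Mtn))$ queries for each, all are correct except with probability $1/12$. Finally, $d=O(\kappa\log(t/\epsilon))$. We stop the algorithm if it exceeds the resulting time bound.

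**Theorem 3.** *For every finite ring $R$ and $\epsilon\le 1/2$, value functions of polynomials with $t$ terms are learnable from membership queries under the uniform distribution, with error $\epsilon$ and confidence $3/4$, in time*

$$\mathrm{poly}(n)\,(t/\epsilon)^{O(|R|\log|R|)}.$$

## 4 The Lower Bounds

Constants in this section may depend on $\ell$, on the generator and on the ring, unless we call them absolute.

### 4.1 The encoding

Index the output bits of $G$ by pairs $b=(a,i)\in[N]^2$, where $(a,i)$ is bit $i$ of $G_a$. Bit $b$ is obtained by applying a predicate $\psi_b:\{0,1\}^\lambda\to\{0,1\}$ to the seed bits in positions $\Gamma_1(b),\dots,\Gamma_\lambda(b)$.

Take the complete $\lambda$-ary tree with levels $1,\dots,\ell$, with the root at level 1. It has a constant number of nodes. Give each node $v$ a label $b_v=(a_v,i_v)\in[N]^2$. Call the labeling *consistent* if

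1. $i_v=0$ at the root,
2. nodes on the same level have the same $a_v$, and
3. $i_{v'}=\Gamma_j(b_v)$ whenever $v'$ is the $j$th child of $v$.

For each $u\in[N]^\ell$ there is exactly one consistent labeling with $a_v=u_d$ on every level $d$, and every consistent labeling arises in this way.

In this labeling, define the value of a node $v$ on level $d$ to be bit $i_v$ of $G_{u_d}(\cdots G_{u_\ell}(s)\cdots)$. The value of a leaf is bit $b_v$ of $G(s)$. The value of an inner node is $\psi_{b_v}$ applied to the values of its children. The value of the root is $F_s(u)$.

Call a bit of the form $\tau(b_v)$, for a table $\tau:[N]^2\to\{0,1\}$, a *lookup*. Each leaf value is a lookup, and so is each of the $2^\lambda$ entries of the truth table of $\psi_{b_v}$. Therefore

$$F_s(u)\text{ is a fixed Boolean function }\Phi\text{ of a constant number of lookups.}\tag{1}$$

Only the tables at the leaves depend on $s$.

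Introduce a Boolean variable $x_{v,b}$ for each node $v$ and each $b\in[N]^2$, so that $n=\Theta(N^2)$. Encode a labeling by setting $x_{v,b}=0$ exactly when $b=b_v$. Let $\mathrm{enc}(u)$ be the encoding of the consistent labeling of $u$. For a table $\tau$ define the monomial

$$M_{v,\tau}=\prod_{b:\ \tau(b)=0}x_{v,b}.$$

If $x$ encodes a labeling, then $M_{v,\tau}(x)=\tau(b_v)$. Substitute these monomials into the multilinear integer polynomial of $\Phi$. The result $Q_s$ has a constant number of terms, takes only the values 0 and 1 on $\{0,1\}^n$, and satisfies $Q_s(\mathrm{enc}(u))=F_s(u)$.

We now describe the image of $\mathrm{enc}$ by conditions of the form $M\ne M'$. Let $\beta_1(b),\dots,\beta_{2\log N}(b)$ be the bits of $b$. For every $v$ and $j$ we require

$$M_{v,\beta_j}(x)\ne M_{v,1-\beta_j}(x).\tag{2}$$

If no variable of $v$ is zero, both sides are 1. If two variables $x_{v,b}$ and $x_{v,b'}$ are zero, both sides are 0 for a bit $j$ in which $b$ and $b'$ differ. If exactly one is zero, (2) holds for every $j$. So the conditions (2) say exactly that $x$ encodes a labeling.

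Consistency consists of a constant number of equalities between strings of $\log N$ bits. Each bit of such a string is a lookup, where the constant 0 counts as a lookup. Given (2), an equality $\tau(b_v)=\tau'(b_{v'})$ is equivalent to

$$M_{v,\tau}(x)\ne M_{v',1-\tau'}(x).$$

We have proved the following.

**Lemma 3.** *For every constant $\ell$ there are an injection $\mathrm{enc}:[N]^\ell\to\{0,1\}^n$ with $n=\Theta(N^2)$, and $K=O(\log N)$ pairs of monomials $(M_j,M'_j)$, all independent of $s$, such that*

1) *$x$ is in the image of $\mathrm{enc}$ if and only if $M_j(x)\neq M'_j(x)$ for $j=1,\dots,K$;*
2) *for every $s$ there is an integer polynomial $Q_s$ with $O(1)$ terms that is $\{0,1\}$-valued on $\{0,1\}^n$ and satisfies $Q_s(\mathrm{enc}(u))=F_s(u)$.*

### 4.2 Composite moduli

Let $p_1,\dots,p_r$ be the distinct primes dividing $m$, with $r\ge2$. Define

$$z_0=Q_s,\qquad z_j=1-M_j-M'_j+2M_jM'_j\quad(1\le j\le K),\qquad z=z_0+\cdots+z_K.$$

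Every $z_j$ is $\{0,1\}$-valued on the whole cube. For $j\ge1$, it is 1 exactly when the $j$th condition fails. Hence $0\le z(x)\le K+1$, and

$$z(x)=0\iff x=\mathrm{enc}(u)\text{ for some }u\text{ with }F_s(u)=0.\tag{3}$$

We test whether $z=0$ by the method of [BBR94]. Let $d_i$ be the least power of $p_i$ that exceeds $(K+1)^{1/r}$. Then $d_1\cdots d_r>K+1$, so $z=0$ if and only if every $d_i$ divides $z$. Put

$$B_i=1-\sum_{j=0}^{d_i-1}(-1)^j\binom zj.$$

We claim that, modulo $p_i$, the value of $B_i$ is 0 if $d_i$ divides $z$ and is 1 otherwise.

The sum is the coefficient of $y^{d_i-1}$ in the power series $(1-y)^{z-1}$. In characteristic $p_i$ we have $(1-y)^{d_i}=1-y^{d_i}$. So this coefficient does not change when $z$ is replaced by its residue $z'\in\{1,\dots,d_i\}$ modulo $d_i$. The coefficient is 0 when $z'<d_i$, and it is $(-1)^{d_i-1}\equiv1$ when $z'=d_i$. This proves the claim.

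Now let

$$P_s=\sum_{i=1}^r\frac m{p_i}B_i.$$

The elements $m/p_i$ have distinct prime orders $p_i$ in $\mathbb Z_m$. Hence $P_s\equiv0\pmod m$ if and only if $B_i\equiv0\pmod{p_i}$ for all $i$, that is, if and only if $z=0$.

It remains to count terms. Since the $z_j$ are $\{0,1\}$-valued, $\binom zj$ is their $j$th elementary symmetric polynomial. The polynomials $z_0,\dots,z_K$ have $L=O(\log N)$ terms altogether. So $\binom zj$ is an integer polynomial in $x$ with at most $L^j$ terms. Since $d_i=O((\log N)^{1/r})$, the number of terms of $P_s$ is

$$t\le\sum_i d_iL^{d_i}=2^{O((\log N)^{1/r}\log\log N)}.$$

This is where the second prime is needed. For $r\ge2$ the bound is $N^{o(1)}$, however large the constant $\ell$ is. After making $P_s$ multilinear, its size is $O(nt)\le N^3$ for large $N$.

Let $f_s$ be the $\mathrm{MOD}_m$ function of $P_s$. Let $\mu$ be uniform on the image of $\mathrm{enc}$. Put $D(\mathrm{enc}(u))=u$, and $D=\bot$ elsewhere. By (3), this family carries $F$ with $y_0=1$ and $y_1=y_\bot=0$. Lemma 2 and section 3.2 now give our main result.

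**Theorem 4.** *Suppose Assumption G holds and fix $m\ge2$. If $m$ has $r\ge2$ distinct prime divisors, then $\mathrm{MOD}_m$ is not weakly learnable with membership queries, even when the number of terms is at most*

$$2^{(\log n)^{1/r}(\log\log n)^2}.$$

*Consequently, $\mathrm{MOD}_m$ is learnable in polynomial time from membership and equivalence queries if and only if $m$ is a prime power. The same holds for distribution-free PAC-learning with membership queries.*

### 4.3 Noncommutative rings

Suppose $R/J$ is not commutative. Then one of its factors is a ring of matrices of order at least 2 over a finite field $\mathcal F$. Let $\pi$ be the projection of $R$ onto this factor. Lift the matrix unit $E_{11}$ of this factor to an idempotent $e\in R$. We will show that a single term can check the conditions of Lemma 3. (These are the rings for which testing identities between sums of monomials is known to be coNP-complete [SV11].)

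If $\pi(y)_{11}=0$, then $eye$ lies in $J$ and is nilpotent. Otherwise $eye$ is a unit of the ring $eRe$. So there is a constant $\theta$ such that, for all $y\in R$,

$$\langle y\rangle:=(eye)^\theta=\begin{cases}e&\text{if }\pi(y)_{11}\ne0,\\0&\text{otherwise.}\end{cases}$$

When $y$ is a product of variables and constants, we call the term $\langle y\rangle$ a *test*. A product of tests equals $e$ if all of them pass, and 0 otherwise.

Let $\mathrm{col}(X)\in\mathcal F^2$ consist of the first two entries of the first column of $\pi(X)$. Define $\mathrm{row}(Y)$ in the same way from the first row of $\pi(Y)$. Every matrix is the image of a constant of $R$. Therefore, for any $2\times2$ matrix $B$ and any $v\in\mathcal F^2$, each of the conditions

$$\mathrm{row}(Y)\,B\,\mathrm{col}(X)\ne0,\qquad v\cdot\mathrm{col}(X)\ne0,\qquad\mathrm{row}(Y)\cdot v\ne0$$

is a test.

To represent a bit by a variable $X$, impose the tests $(1,\gamma)\cdot\mathrm{col}(X)\ne0$ for all $\gamma\in\mathcal F^*$. They all pass if and only if exactly one entry of $\mathrm{col}(X)$ is nonzero. The bit $x$ is 1 if this is the first entry, and 0 otherwise. Then $\langle X\rangle=xe$. One more test can fix the bit to a constant.

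Next let $l_0,l_1,l_2$ be literals on bits represented by $X_0,X_1,X_2$. Let $v_0,v_1,v_2$ be the vectors $(1,0),(0,1),(1,1)$, with indices taken modulo 3. Choose matrices $B_i$ such that $B_i\,\mathrm{col}(X_i)$ is a nonzero multiple of $v_{i+l_i}$, for both values of $l_i$. For a new variable $Y$ impose the tests

- $\mathrm{row}(Y)\,B_i\,\mathrm{col}(X_i)\ne0$ for $i=0,1,2$, and
- $\mathrm{row}(Y)\cdot v\ne0$ for every $v$ that is not a multiple of $v_0$, $v_1$ or $v_2$.

The zero row fails these tests. A nonzero row annihilates exactly one line of $\mathcal F^2$, and any line can be chosen. So some $Y$ passes if and only if the map $i\mapsto i+l_i$ is not onto $\mathbb Z_3$. This happens if and only if the three literals are not all equal.

The conditions of Lemma 3 are checked by a circuit with $O(nK)$ gates. By the standard reduction, acceptance by this circuit is equivalent to the solvability of $O(nK)$ not-all-equal constraints in the input bits, auxiliary bits and one constant bit. The product of all the corresponding tests is a term $T$ of size $O(nK)$, with values in $\{0,e\}$. If $T=e$, the variables $X_1,\dots,X_n$ for the input bits represent some $\mathrm{enc}(u)$. Conversely, for every $u$ some assignment representing $\mathrm{enc}(u)$ has $T=e$.

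The target is

$$f_s=T\cdot Q_s(\langle X_1\rangle,\dots,\langle X_n\rangle).$$

It has $O(1)$ terms and size $O(N^2\log N)$. Its value is 0 when $T=0$, and $F_s(u)e$ when $T=e$. Put $D=\bot$ in the first case and $D=u$ in the second. Let $\mu$ choose $u$ uniformly and output a fixed passing assignment for $u$. This family carries $F$, so Lemma 2 applies.

**Theorem 5.** *Suppose Assumption G holds, and fix a finite ring $R$ with $R/J$ not commutative. Value functions of polynomials over $R$ are not weakly learnable with membership queries. In particular, they are not learnable in polynomial time from membership and equivalence queries.*

### 4.4 The size of the ring

Finally we show that the exponent in Theorem 3 must depend on the ring. Let $q\ge 4$ be a power of 4, let $R$ be the ring of $2\times2$ matrices over $GF(q)$, and put $\ell=q\log^2q$. We use two published results.

- By [Ba89], a circuit of fan-in 2 and depth $d$ is computed by a product of at most $4^d$ elements of $A_5$, each determined by one input bit. The product is the identity on output 0, and a fixed element $g$ of order 5 on output 1.
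- By [MR65], every function from a finite nonabelian simple group to itself is a word in the argument and constants.

The group $SL_2(q)$ is simple and contains $SL_2(4)\cong A_5$.

Each lookup in (1) is computed from $u$ by an automaton with $N$ states that makes at most $\ell$ steps and reads one $u_j$ in each step. Recursively trying all $N$ middle states gives a circuit of depth $O(\log\ell\cdot\log N)$, with an absolute constant. The function $\Phi$ adds depth that does not depend on $N$. So for large $N$, the function $F_s$ has a product program of length $N^{O(\log q)}$, again with an absolute constant.

Take $n=q\log q\log N$ variables, and let $\theta=|GL_2(q)|$. Fix a nonscalar diagonal matrix $\Lambda\in SL_2(q)$. For a uniform invertible $X$, the matrix $X\Lambda X^{\theta-1}$ is uniform on the conjugacy class of $\Lambda$. This class has $q(q+1)$ elements and lies in $SL_2(q)$. Splitting it into $q$ equal parts extracts $\log q$ uniform bits from $X$.

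When all the variables are invertible, we obtain $\ell\log N$ uniform bits, and we let $D=u$ be these bits. Otherwise $D=\bot$. Under the uniform distribution,

$$\Pr[D\ne\bot]\ge(1-2/q)^n\ge N^{-4\log q}.$$

Each factor of the product program is a function of one matrix $X_i\Lambda X_i^{\theta-1}$. By [MR65] it is a word whose length depends only on $q$, and inverses can be replaced by positive powers. We obtain a term $W_s$ that, when $D\ne\bot$, equals $I$ if $F_s(u)=0$ and $g$ if $F_s(u)=1$.

Let $e_1$ be the first unit column vector. For each nonzero column vector $v$ choose a row vector $a_v$ with $a_vv=1$, and put

$$T=\prod_{i=1}^n\ \prod_{v\ne0}(e_1a_v)\,X_i^\theta\,(ve_1^{\top}).$$

If all the $X_i$ are invertible, then $T=E_{11}$. Otherwise $X_iv=0$ for some $i$ and some $v\neq 0$, and $T=0$.

Also $E_{11}g\ne E_{11}$. Otherwise $g$ would have eigenvalue 1 and determinant 1, and hence order at most 2. So the single term $TW_s$ carries $F$ under the uniform distribution.

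For large $N$ its size is at most $S=N^{c_0\log q}$, for an absolute constant $c_0\ge5$. A learner with error $1/S$ and confidence $3/4$ would be correct with probability $3/4-o(1)$ conditioned on $D\neq\bot$. By Lemma 2, it cannot run in time $O(N^{\ell/2})=O(S^{q\log q/(2c_0)})$.

**Theorem 6.** *Suppose Assumption G holds. There is an absolute constant $c>0$ such that the following holds for every $q\geq 4$ that is a power of 4. Single terms of size at most $S$ over the $2\times2$ matrices over $GF(q)$ cannot be learned with membership queries under the uniform distribution, with error $1/S$ and confidence $3/4$, in time*

$$O(S^{\,c\,q\log q}).$$

## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.

[ABCM25] B. Applebaum, D. Bui, G. Couteau, N. Melissaris. Structured-seed local PRGs and their applications. In *APPROX/RANDOM*, 2025.

[AK95] D. Angluin, M. Kharitonov. When won't membership queries help? *JCSS*, 50(2), 1995.

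[B95] N. H. Bshouty. A note on learning multivariate polynomials under the uniform distribution. In *COLT*, 1995.

[B22] N. H. Bshouty. Almost optimal proper learning and testing polynomials. arXiv:2202.03207, 2022.

[Ba89] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 38(1), 1989.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

[BBR94] D. A. M. Barrington, R. Beigel, S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity*, 4, 1994.

[BBTV97] F. Bergadano, N. H. Bshouty, C. Tamon, S. Varricchio. On learning branching programs and small depth circuits. In *EuroCOLT*, 1997.

[BIP+18] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, D. J. Wu. Exploring crypto dark matter. In *TCC*, 2018.

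[BST90] D. A. M. Barrington, H. Straubing, D. Thérien. Non-uniform automata over groups. *Information and Computation*, 89(2), 1990.

[BTW98] N. H. Bshouty, C. Tamon, D. K. Wilson. Learning matrix functions over rings. *Algorithmica*, 22, 1998.

[CGHT14] A. Chattopadhyay, R. Gavaldà, K. A. Hansen, D. Thérien. Learning read-constant polynomials of constant degree modulo composites. *Theory of Computing Systems*, 55(2), 2014.

[DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[G00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

[GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 33(4), 1986.

[GNS+16] P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar, A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. In *ITCS*, 2016.

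[GTT06] R. Gavaldà, P. Tesson, D. Thérien. Learning expressions and programs over monoids. *Information and Computation*, 204(2), 2006.

[HSW92] D. Helmbold, R. Sloan, M. K. Warmuth. Learning integer lattices. *SIAM J. Computing*, 21(2), 1992.

[IKOS08] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography with constant computational overhead. In *STOC*, 2008.

[JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

[L01] T. Y. Lam. *A First Course in Noncommutative Rings*. Second edition, Springer, 2001.

[MR65] W. D. Maurer, J. L. Rhodes. A property of finite simple non-abelian groups. *Proc. AMS*, 16, 1965.

[PT88] P. Péladeau, D. Thérien. Sur les langages reconnus par des groupes nilpotents. *C. R. Acad. Sci. Paris*, 306, 1988.

[RB91] R. M. Roth, G. M. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). *SIAM J. Computing*, 20(2), 1991.

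[SS93] R. E. Schapire, L. M. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. In *COLT*, 1993.

[SV11] C. Szabó, V. Vértesi. The equivalence problem over finite rings. *Int. J. Algebra and Computation*, 21(3), 2011.
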